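\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Foct}{\mathcal{F}_{\mathrm{OCT}}}
\newcommand{\Mb}{\overline{M}}

\title{A Liouville Theorem for Orthogonal Coordinates\\ and the Rigidity of Nonlinear Independent Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear Independent Component Analysis (ICA) cannot recover latent factors from a single distribution unless the mixing function is restricted. A prominent restriction is to orthogonal coordinate transformations (OCTs), whose Jacobians have orthogonal columns. This class is non-parametric, and Buchholz, Besserve and Sch\"olkopf asked whether it has any rigidity, suggesting that independence of the sources might supply it. We prove that it does, in every dimension and with no genericity assumption. Every $C^3$ OCT that explains the data by independent sources obeys an explicit second derivative bound, which depends only on a metric determined by the data. A special case is a Liouville theorem: a volume preserving $C^3$ diffeomorphism of $\R^d$ with orthogonal Jacobian columns is affine. For ICA it follows that the set of all solutions is precompact. For sources on a closed box, all solutions agree with one explicit formula up to an error controlled by the square root of the curvature of the data, and the square root is optimal. We also show that labels on one facet identify every such model, and that the standard Gaussian on the plane has no global solutions other than rotations.
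\end{abstract}

\section{Introduction}

A generative model can fit a distribution perfectly while its latent variables have little to do with the factors that produced the data. Identifiability theory asks which assumptions prevent this. Its basic model is ICA, in which one observes $x=f(s)$ for a vector $s\in\R^d$ of independent sources. Linear mixtures are identifiable if at most one source is Gaussian \cite{comon}. General nonlinear mixtures are not, because the sources can be stirred in a way that leaves their distribution unchanged \cite{hp}.

One response is to constrain the Jacobian of $f$. Identifiability is known within the local isometries \cite{horan}, within the conformal maps \cite{bbs}, and under sparsity conditions \cite{zheng}. The first two results rest on rigidity: for $d\geq3$, Liouville's theorem leaves only finitely many parameters to be determined. A quantitative rigidity theorem \cite{fjm} similarly gives approximate identifiability when both the true and the learned mixing are almost isometric \cite{bs}.

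Independent mechanism analysis \cite{ima,ghosh} uses the much larger class of OCTs, which is also the class favoured by variational autoencoders \cite{embrace}. Here much less is known. Buchholz, Besserve and Sch\"olkopf \cite{bbs} excluded analytic one-parameter families of spurious solutions in two situations: when the mixing is known near the whole boundary, and for almost every linear OCT with uniform sources. Their arguments linearize around the ground truth, so they do not constrain distant solutions. Simon, Frossard and De Vleeschouwer \cite{simon} obtain identifiability for analytic OCTs under an additional hypothesis on the relative frame of every pair of candidate solutions. To our knowledge, the question raised in \cite[Section~6]{bbs} has remained open: does orthogonality, combined with preservation of the measure, make a map rigid?

We answer this question. Our contributions are as follows.
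\begin{itemize}
\item We prove a second derivative estimate for all solutions of ICA with OCTs, in all dimensions and on all data manifolds (Theorem~\ref{th:main}). It implies a Liouville theorem (Theorem~\ref{th:liouville}) and precompactness of the solution set (Corollary~\ref{co:compact}).
\item For sources on a closed box, we bound the distance between any two solutions by the curvature of the data, with the optimal exponent (Theorem~\ref{th:approx} and Proposition~\ref{pr:sharp}). The case of zero curvature gives a global form of the conjecture that follows Theorem~5 in \cite{bbs}.
\item We prove global identifiability from labels on one facet (Theorem~\ref{th:facet}) and determine all global solutions for the planar standard Gaussian (Theorem~\ref{th:gauss}).
\item Our main tool is a new Riccati inequality for a family of $2^d$ signed graph Laplacians attached to the coordinate system (Lemma~\ref{le:riccati}).
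\end{itemize}

Section~\ref{sec:setting} puts the problem in geometric form. Sections~\ref{sec:rigid} and~\ref{sec:ident} contain the results, which are summarized in Table~\ref{tab}. Section~\ref{sec:relation} explains their relation to shock formation. Complete proofs are in the appendix.

\section{Setting}\label{sec:setting}

Let $d\geq2$ and let $(\mathcal N,g_0)$ be a smooth $d$-dimensional Riemannian manifold, for example $\R^d$ or a submanifold of $\R^n$. We observe
\begin{align}
x=f(s),\qquad s\sim\P=\P_1\otimes\dots\otimes\P_d .
\end{align}
Each $\P_i$ has a positive $C^2$ density on an open interval, and $f$ is a $C^3$ diffeomorphism from the product of these intervals onto an open set $M\subset\mathcal N$. We write $f\in\Foct$ if $\partial_1f,\dots,\partial_df$ are pairwise orthogonal at every point. The data consist of $M$ and the density $\rho$ of $x$ with respect to the volume of $g_0$.

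\begin{definition}(Data metric)
The data metric on $M$ is $g=\rho^{2/d}g_0$.
\end{definition}

This is the only metric that has the angles of $g_0$ and whose volume is the observed distribution. Unless stated otherwise, gradients, norms, distances and curvatures refer to $g$. If $\mathcal N=\R^d$, its sectional curvatures are bounded in absolute value by
\begin{align}\label{eq:confcurv}
\rho^{-2/d}\big(2d^{-1}|D^2\log\rho|+d^{-2}|D\log\rho|^2\big),
\end{align}
with Euclidean norms, so they are controlled by the score and its derivative.

Coordinate-wise reparametrizations of the sources preserve $\Foct$ and cannot be identified. As in \cite{bbs}, we remove them by making the sources uniform. Let $F_i$ be the distribution function of $\P_i$ and put $z_i(x)=F_i(f^{-1}(x)_i)$. Orthogonality and the change of variables formula become
\begin{align}\label{eq:system}
\langle\nabla z_i,\nabla z_j\rangle=0\quad(i\neq j),\qquad\prod_{i=1}^d|\nabla z_i|=1 .
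\end{align}

\begin{definition}(Solutions)
A \emph{solution} is a $C^3$ diffeomorphism $z:M\to(0,1)^d$ that satisfies \eqref{eq:system}. It is \emph{regular} if $z^{-1}$ extends to a $C^3$ embedding of $[0,1]^d$ into $\mathcal N$.
\end{definition}

Conversely, the inverse of a solution is an OCT that maps the uniform distribution to the observed one. Identifiability therefore means that the solution is unique up to the symmetries of the cube, which permute the $z_i$ and replace some of them by $1-z_i$. Regularity excludes the spurious solutions built from polar coordinates in \cite[Proposition~1]{bbs}.

\begin{table}
\centering
\caption{Overview of the results for OCTs with independent sources. Rows two to four concern regular solutions.}\label{tab}
\begin{tabular}{p{3.9cm}p{5.1cm}p{5.9cm}}
\toprule
Question & Result in \cite{bbs} & This work\\
\midrule
Rigidity & Open & Second derivative bound and Liouville theorem (Thms.~\ref{th:main}, \ref{th:liouville})\\
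Size of the ambiguity & Not addressed & Square root of the curvature (Thm.~\ref{th:approx}, Prop.~\ref{pr:sharp})\\
Linear OCT, uniform sources & No analytic deformation, for almost all scales & Unique solution, for all scales (Cor.~\ref{co:flat})\\
Labels at the boundary & No analytic deformation, given labels near the whole boundary & Unique solution, given labels on one facet (Thm.~\ref{th:facet})\\
Standard Gaussian, $d=2$ & Rotations and polar coordinates are solutions & Only rotations if $M=\R^2$ (Thm.~\ref{th:gauss})\\
\bottomrule
\end{tabular}
\end{table}

\section{Results on rigidity}\label{sec:rigid}

Our main result says that the first order system \eqref{eq:system} controls all second derivatives. We write $|\nabla^2z_i|$ for the operator norm of the Hessian.

\begin{theorem}\label{th:main}
Let $(M,g)$ be a $d$-dimensional manifold without boundary with a $C^2$ Riemannian metric, and let $z\in C^3(M,\R^d)$ satisfy \eqref{eq:system}. Suppose that the closed ball of radius $R$ around $x$ is compact and that the sectional curvatures on it lie in $[-\kappa,\kappa]$. Then, for every $i$,
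\begin{align}\label{eq:main}
|\nabla^2z_i(x)|\leq\Big(\frac{d^{3/2}}{R}+d\sqrt{3\kappa}\Big)\,|\nabla z_i(x)| .
\end{align}
\end{theorem}

There is no boundary condition, no smallness assumption, and no assumed bound on any derivative of $z$. The map need not even be injective. For the Euclidean metric we may take $\kappa=0$ and let $R\to\infty$. After multiplying $z$ by a constant, this gives the following theorem.

\begin{theorem}\label{th:liouville}
Let $z\in C^3(\R^d,\R^d)$ have orthogonal Jacobian rows and constant non-zero Jacobian determinant. Then $z$ is affine. In particular, every volume preserving $C^3$ diffeomorphism of $\R^d$ with orthogonal Jacobian columns is affine.
\end{theorem}

Neither condition in \eqref{eq:system} gives such an estimate by itself. The real and imaginary parts of $\exp(n(x_1+\mathrm{i}x_2))$, together with $x_3,\dots,x_d$, have orthogonal gradients that turn arbitrarily fast as $n\to\infty$. The radius dependent rotations of \cite{hp} preserve volume and can twist arbitrarily fast.

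The proof of Theorem~\ref{th:main} is in Appendices~\ref{app:structure} to~\ref{app:rigid}. Its idea is to use the principal curvatures of the level sets of the $z_i$ as edge weights of a graph on $d$ vertices. Each of the $2^d$ ways to orient the coordinates gives a signed Laplacian of this graph, and a diagonal direction along which the derivative of that Laplacian can be computed. We show that the largest eigenvalue in the whole family satisfies a Riccati inequality. If it were large at one point, it would become infinite within a short distance.

For ICA we obtain bounds that depend on the data alone.

\begin{corollary}\label{co:compact}
Suppose that the closed ball of radius $2R$ around $x\in M$ is compact, with sectional curvatures in $[-\kappa,\kappa]$. Put $\Lambda=d^{3/2}/R+d\sqrt{3\kappa}$. Then every solution satisfies
\begin{align}
(2\Lambda)^{1-d}\leq|\nabla z_i(x)|\leq2\Lambda,\qquad|\nabla^2z_i(x)|\leq2\Lambda^2 .
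\end{align}
Hence, for all data $(M,\rho)$, the set of solutions is precompact in $C^1_{\mathrm{loc}}(M,\R^d)$.
\end{corollary}

Thus, for any compact part of $M$ and any accuracy, the data determine a finite list of candidates, one of which recovers the true sources to that accuracy. No such list exists for unconstrained nonlinear ICA.

\section{Results on identifiability}\label{sec:ident}

\paragraph{A formula for the sources.}
Suppose that the data have a regular solution $z$. The support $\Mb$ is then a curved cube with facets $\Sigma_i^a=\{z_i=a\}$, $a\in\{0,1\}$. A diffeomorphism of the closed cube preserves tangent cones, so it permutes the facets and sends opposite facets to opposite facets. All regular solutions therefore have the same facets, and after a symmetry of the cube they label them in the same way. Using intrinsic distances in $(\Mb,g)$, we define
\begin{align}\label{eq:zeta}
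\zeta_i(x)=\frac{\dist(x,\Sigma_i^0)}{\dist(x,\Sigma_i^0)+\dist(x,\Sigma_i^1)} .
\end{align}
Let $D$ be the diameter of $\Mb$ and $w$ the smallest distance between opposite facets. Let $\kappa$ bound the absolute sectional curvatures of $\Mb$, and let $\eta$ bound the absolute principal curvatures of its facets. All of these quantities can be read off from the observed distribution.

\begin{theorem}\label{th:approx}
Up to a symmetry of the cube, every regular solution satisfies
\begin{align}\label{eq:approx}
\max_i\,\sup_{\Mb}|z_i-\zeta_i|\leq D\big(d\sqrt\kappa+d^2\sqrt{\eta/w}+3d^4\eta\big).
\end{align}
In particular, any two regular solutions differ by at most twice this amount.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:ident}. The bound is informative when the data are close to flat, but the competing solution is arbitrary. It need not be close to the ground truth, or connected to it, or close to a conformal map. When the curvatures vanish, we obtain exact identifiability.

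\begin{corollary}\label{co:flat}
Let $s$ be uniform on a closed box and let $f$ be a conformal $C^3$ embedding of the box into $\mathcal N$. Then $\zeta$ is the only regular solution, up to symmetries of the cube. The same holds if $s$ is uniform on the unit cube and $f(s)=Q\,\mathrm{Diag}(\mu_1,\dots,\mu_d)s$, for every $Q\in\mathrm O(d)$ and all $\mu_i>0$.
\end{corollary}

For the second family, \cite[Theorem~5]{bbs} excludes analytic deformations for almost all $\mu$, and the authors expect the same for all $\mu$. Corollary~\ref{co:flat} confirms this for regular solutions and also excludes isolated spurious solutions. The first family contains the M\"obius mixtures of uniform sources used in the experiments of \cite{ima,simon}. The conformal identifiability theorem of \cite{bbs} does not cover those experiments, since there the learned map is only asked to be an OCT.

\paragraph{Optimality of the square root.}
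One might hope that regular solutions are always unique, or at least that the error is linear in $\kappa$. Neither is true.

\begin{proposition}\label{pr:sharp}
For every $d\geq2$ there is a constant $C$ with the following property. For all small $t>0$ there is a distribution on $\R^d$ with $\eta=0$, $D\leq C$ and $\kappa\leq Ct^2$ which has two real analytic regular solutions at uniform distance at least $t/\pi$, modulo symmetries of the cube.
\end{proposition}

So the exponent of $\kappa$ in \eqref{eq:approx} cannot be improved. The example also shows that an additional hypothesis, such as the one in \cite{simon}, is needed for exact identifiability even in the analytic class.

\paragraph{Approximate solutions.}
Theorem~\ref{th:approx} also controls maps that are only approximately orthogonal and only approximately fit the data. Let $B=\prod_i[0,\mu_i]$ have unit volume and let $z:B\to[0,1]^d$ be any $C^3$ diffeomorphism. With Euclidean norms, define a metric on $B$ by
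\[
g_z=\Big(\prod_j|\partial_jz^{-1}|\Big)^{-2/d}\sum_i|\partial_iz^{-1}|^2\,\mathrm dz_i^2 .
\]
It equals the Euclidean metric $g_0$ exactly when $z$ is a solution for the uniform distribution on $B$.

\begin{corollary}\label{co:robust}
There is a constant $C_B$ such that every such $z$ satisfies, up to a symmetry of the cube,
$\max_i\sup_B|z_i-x_i/\mu_i|\leq C_B\|g_z-g_0\|_{C^2(B)}^{1/2}$.
\end{corollary}

\paragraph{Labels on one facet.}
It was suggested in \cite{bbs}, and explicitly left unproved, that labels near the boundary identify an OCT. One of the $2d$ facets is enough, however large the curvature is.

\begin{theorem}\label{th:facet}
Two regular solutions for the same distribution that agree on one facet agree everywhere.
\end{theorem}

For regular solutions this contains the local identifiability theorem \cite[Theorem~4]{bbs}, since it applies to each member of a deformation separately. The proof is a nonlinear version of the hyperbolic uniqueness argument used there.

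\paragraph{Gaussian observations.}
In the plane, the Riccati equation is precise enough to settle the classical exceptional case of ICA.

\begin{theorem}\label{th:gauss}
Let $\rho$ be the standard Gaussian density on $M=\R^2$. Then every solution is an orthogonal linear map followed by a coordinate-wise map.
\end{theorem}

No condition at infinity is needed. The polar coordinates of \cite[Proposition~1]{bbs} omit a ray, and the theorem shows that a defect of this kind is unavoidable.

\section{Relation to shock formation and classical rigidity}\label{sec:relation}

For $d=2$, the metric in the coordinates $z$ is $W\mathrm dz_1^2+W^{-1}\mathrm dz_2^2$. It is flat exactly when
\begin{align}
\partial_2^2W+\partial_1^2(1/W)=0 .
\end{align}
This is the equation of an isothermal gas in Lagrangian coordinates. Lax \cite{lax} showed that derivatives of solutions of such systems obey Riccati equations along characteristics, and that this produces shocks. Gevirtz \cite{gevirtz} used the same mechanism for planar maps with constant principal strains. The planar case of Theorem~\ref{th:liouville} is an instance of this classical argument. The square root in Theorem~\ref{th:approx} also has an acoustic counterpart, in the amplitude of a resonantly forced gas column \cite{chester}.

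This picture explains the exceptional scales in \cite[Theorem~5]{bbs}. At resonant scales the linearized equation has standing waves, so linearization cannot exclude a deformation. In the nonlinear equation these waves break.

For $d\geq3$ the scalar argument fails. There are $d(d-1)$ coupled curvatures, and the quadratic terms in their equations have no sign. Our main observation is that the bad terms for one orientation of the coordinates are controlled by the $d$ neighbouring orientations, through the Cauchy--Schwarz inequality. The resulting constant is sharp, and spherical coordinates attain it (Remark~\ref{re:polar}).

Theorem~\ref{th:liouville} can also be compared with the theorem of J\"orgens, Calabi and Pogorelov \cite{pogorelov}: a smooth map of $\R^d$ with symmetric positive definite Jacobian of determinant one is affine. We borrow from that theory the device of maximizing a largest eigenvalue against a cutoff. Our system is not elliptic, however, and the estimate holds because smooth solutions have to avoid shocks.

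\section{Discussion}

Orthogonality and preservation of the measure are each flexible constraints, but together they bound the second derivatives of every solution in terms of the data. This gives ICA with OCTs a counterpart of the rigidity that underlies the results for isometric and conformal maps. It also gives a worst-case bound on the ambiguity that can be evaluated without knowing the ground truth.

Some limitations remain. Our statements hold without genericity assumptions, and they do not decide the conjecture in \cite{bbs} that typical models are exactly identifiable. We assume three derivatives, although no norm of the solution enters \eqref{eq:main} or \eqref{eq:approx}. Corollary~\ref{co:robust} measures errors in $C^2$, which is much stronger than the averaged contrast used for training in \cite{ima}. Finally, we were not able to extend Theorem~\ref{th:gauss} to $d\geq3$.

\appendix
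\part*{Appendix}

Appendix~\ref{app:structure} derives the structure equations and Appendix~\ref{app:riccati} proves the Riccati inequality. Appendices~\ref{app:rigid} and~\ref{app:ident} deduce the results of the main text.

\section{Geometric background}\label{app:structure}

Let $z$ be a $C^3$ map satisfying \eqref{eq:system}. It is a coordinate system near every point, and
\[
g=\sum_iH_i^2\,\mathrm dz_i^2,\qquad H_i=|\nabla z_i|^{-1}\in C^2,\qquad\sum_i\log H_i=0 .
\]
The fields $e_i=H_i\nabla z_i=H_i^{-1}\partial_i$ form a global orthonormal frame. Vector fields act on functions by differentiation. We define the $C^1$ functions
\[
b_{ij}=e_i\log H_j\quad(i\neq j),\qquad b_{ii}=0,\qquad r_k=\sum_jb_{kj},\qquad c_k=\sum_ib_{ik}.
\]
The volume constraint gives $e_k\log H_k=-r_k$. The Koszul formula gives, for $i\neq j$,
\begin{align}\label{eq:conn}
\nabla_{e_j}e_i=b_{ij}e_j,\qquad\nabla_{e_i}e_i=-\sum_kb_{ki}e_k,\qquad[e_i,e_j]=b_{ji}e_i-b_{ij}e_j .
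\end{align}
In particular, the level sets of $z_i$ have principal directions $e_j$ and principal curvatures $b_{ij}$. This is Dupin's theorem.

Let $\mathrm{Rm}(X,Y)=\nabla_X\nabla_Y-\nabla_Y\nabla_X-\nabla_{[X,Y]}$ and $S^k_{ij}=\langle\mathrm{Rm}(e_i,e_k)e_k,e_j\rangle$. The matrix $S^k$ is symmetric, its $k$-th row vanishes, and $S^k_{ii}=S^i_{kk}$ is a sectional curvature for $i\neq k$. If the sectional curvatures lie in $[-\kappa,\kappa]$, then $|y^\top S^ky|\leq\kappa|y|^2$ for all $y\in\R^d$.

\begin{lemma}\label{le:lame}
For distinct $i,j,k$ in the first equation and distinct $i,j$ in the others,
\begin{align}
e_kb_{ij}&=(b_{ik}-b_{ij})b_{kj}-S^j_{ik},\label{eq:A1}\\
e_ib_{ij}+e_jb_{ji}&=-b_{ij}^2-b_{ji}^2-\sum_{k\neq i,j}b_{ki}b_{kj}-S^j_{ii},\label{eq:A2}\\
e_jb_{ij}+e_ib_{ji}&=-2b_{ij}b_{ji}-\sum_{k\neq i,j}\big(b_{ij}b_{jk}+b_{ji}b_{ik}-b_{ik}b_{jk}-S^k_{ij}\big).\label{eq:A3}
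\end{align}
\end{lemma}

The first two are the classical Lam\'e equations \cite{darboux,gm}. The third expresses the independence of the sources.

\begin{proof}
Inserting \eqref{eq:conn} into the three terms that define $\mathrm{Rm}$, we find
\begin{align*}
-S^j_{ik}&=\langle\mathrm{Rm}(e_k,e_j)e_i,e_j\rangle=e_kb_{ij}-b_{ik}b_{kj}+b_{kj}b_{ij},\\
-S^j_{ii}&=\langle\mathrm{Rm}(e_i,e_j)e_i,e_j\rangle=e_ib_{ij}+\Big(e_jb_{ji}+\sum_{k\neq i,j}b_{ki}b_{kj}\Big)+\big(b_{ji}^2+b_{ij}^2\big).
\end{align*}
This proves \eqref{eq:A1} and \eqref{eq:A2}. Next consider the operator
\[
(H_iH_j)^{-1}\partial_i\partial_j=e_je_i+b_{ji}e_i=e_ie_j+b_{ij}e_j .
\]
It sends $\log H_j$ to $e_jb_{ij}+b_{ji}b_{ij}$ and $\log H_i$ to $e_ib_{ji}+b_{ij}b_{ji}$. For $k\neq i,j$, by \eqref{eq:A1}, it sends $\log H_k$ to $(b_{ij}-b_{ik})b_{jk}-S^k_{ij}+b_{ji}b_{ik}$. These $d$ expressions add up to zero, which is \eqref{eq:A3}.
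\end{proof}

\section{The Riccati inequality}\label{app:riccati}

Let $\iota_1,\dots,\iota_d$ be the standard basis of $\R^d$ and let $\one=\sum_k\iota_k$. For $\eps\in\{\pm1\}^d$ we define
\begin{align}
L_k=\sum_jb_{kj}(\iota_k-\iota_j)(\iota_k-\iota_j)^\top,\qquad L^\eps=\sum_k\eps_kL_k,\qquad V_\eps=\sum_k\eps_ke_k .
\end{align}
The matrices $L^\eps$ are symmetric and annihilate $\one$, and $|V_\eps|=\sqrt d$. Since $L^{-\eps}=-L^\eps$, we have
\begin{align}\label{eq:lambda}
\lambda:=\max_\eps\|L^\eps\|_{\mathrm{op}}=\max\big\{v^\top L^\eps v:\ \eps\in\{\pm1\}^d,\ |v|=1,\ v\perp\one\big\}.
\end{align}
This is a continuous function on $M$. For fixed $\eps$, any maximizing $v$ is an eigenvector of $L^\eps$.

\begin{lemma}\label{le:hess}
We have $|\nabla\log H_i|\leq\lambda$ and $|\nabla^2z_i|\leq\lambda|\nabla z_i|$.
\end{lemma}

\begin{proof}
The entries $L^\eps_{ii}=\eps_ir_i+\sum_j\eps_jb_{ji}$ and $L^\eps_{ij}=-\eps_ib_{ij}-\eps_jb_{ji}$ are at most $\lambda$ in absolute value. Choosing the signs suitably gives
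\begin{align}\label{eq:entries}
|r_i|+\sum_j|b_{ji}|\leq\lambda,\qquad|b_{ij}|+|b_{ji}|\leq\lambda .
\end{align}
The components of $\nabla\log H_i$ are $-r_i$ and $b_{ji}$ for $j\neq i$, so the first claim follows. By \eqref{eq:conn}, the symmetric matrix of $H_i\nabla^2z_i=H_i\nabla(e_i/H_i)$ in the frame has entry $r_i$ at $(i,i)$. For $j\neq i$ it has entries $-b_{ji}$ at $(i,j)$ and $(j,i)$, and $b_{ij}$ at $(j,j)$. All other entries vanish. By \eqref{eq:entries} its absolute row sums are at most $\lambda$, and hence so is its operator norm.
\end{proof}

The next lemma is the core of the paper.

\begin{lemma}\label{le:riccati}
Fix $\eps$ and a constant unit vector $v\perp\one$, and let $q=v^\top L^\eps v$. Suppose that, at some point, $v$ is an eigenvector of $L^\eps$ and the sectional curvatures lie in $[-\kappa,\kappa]$. Then at that point
\begin{align}\label{eq:riccati}
V_\eps q\leq-\frac{\lambda^2}{d}+4d\lambda(\lambda-q)+3d\kappa .
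\end{align}
In particular, $V_\eps q\leq-\lambda^2/d+3d\kappa$ wherever $(\eps,v)$ attains the maximum in \eqref{eq:lambda}.
\end{lemma}

\begin{proof}
Replacing $z_k$ by $\eps_kz_k$ preserves \eqref{eq:system} and $\lambda$, and it multiplies $e_k$ and $L_k$ by $\eps_k$. We may therefore assume $\eps=\one$, and we write $L$ and $V$. With $m_{ij}=b_{ij}+b_{ji}$ we have $q=\frac12\sum_{i,j}m_{ij}(v_i-v_j)^2$. Steps 1 to 3 compute $Vq$, and Step 4 uses the other orientations.

\paragraph{Step 1: The derivative of $m_{ij}$.}
Let $i\neq j$. The sum of \eqref{eq:A2} and \eqref{eq:A3} gives $(e_i+e_j)m_{ij}$, and \eqref{eq:A1} gives $e_km_{ij}$ for all other $k$. Together,
\[
Vm_{ij}=-m_{ij}^2+\sum_{k\neq i,j}\big(b_{ik}b_{kj}+b_{jk}b_{ki}+b_{ik}b_{jk}-b_{ki}b_{kj}-b_{ij}m_{jk}-b_{ji}m_{ik}\big)+C_{ij},
\]
where $C_{ij}=-S^j_{ii}+\sum_{k\neq i,j}(S^k_{ij}-S^j_{ik}-S^i_{jk})$. We have $\sum_{k\neq i,j}m_{jk}=r_j+c_j-m_{ij}$, and likewise with $i$ and $j$ exchanged, so the term $-m_{ij}^2$ cancels. The first four products vanish for $k\in\{i,j\}$. Hence
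\begin{align}\label{eq:Vm}
Vm_{ij}=\sum_{k=1}^d\big(b_{ik}b_{kj}+b_{jk}b_{ki}+b_{ik}b_{jk}-b_{ki}b_{kj}\big)-b_{ij}(r_j+c_j)-b_{ji}(r_i+c_i)+C_{ij}.
\end{align}
It follows that $Vq=\sum_kQ_k+\mathcal C$, where $\mathcal C=\frac12\sum_{i\neq j}C_{ij}(v_i-v_j)^2$ and
\[
Q_k=\sum_{i,j}\big(b_{ik}b_{kj}+\tfrac12b_{ik}b_{jk}-\tfrac12b_{ki}b_{kj}\big)(v_i-v_j)^2-(r_k+c_k)\sum_ib_{ik}(v_i-v_k)^2 .
\]

\paragraph{Step 2: The curvature term.}
Put $y^k_i=v_i-v_k$. Collecting the terms that contain $S^k$ and using $(v_i-v_j)^2-(y_i^k)^2-(y_j^k)^2=-2y^k_iy^k_j$, we get
\begin{align}\label{eq:curvterm}
\mathcal C=\sum_k\Big(\frac12\sum_iS^k_{ii}(y_i^k)^2-(y^k)^\top S^ky^k\Big)\leq\frac32\kappa\sum_{i,k}(v_i-v_k)^2=3d\kappa .
\end{align}

\paragraph{Step 3: The quadratic terms.}
We introduce
\[
P_k=\sum_jb_{kj}y^k_j,\qquad B_k=\sum_jb_{kj}(y_j^k)^2,\qquad P_k'=\sum_ib_{ik}y_i^k,\qquad B_k'=\sum_ib_{ik}(y_i^k)^2 .
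\]
Expanding $(v_i-v_j)^2=(y_i^k-y_j^k)^2$ in the definition of $Q_k$ gives
\begin{align*}
Q_k&=(c_kB_k+r_kB_k'-2P_kP_k')+(c_kB_k'-P_k'^2)-(r_kB_k-P_k^2)-(r_k+c_k)B_k'\\
&=(c_k-r_k)B_k+2P_k^2-(P_k+P_k')^2 .
\end{align*}
From the definition of $L_k$ we read off
\begin{align}\label{eq:dictionary}
v^\top L_kv=B_k,\qquad(L_kv)_k=-P_k,\qquad(Lv)_k=-(P_k+P_k'),\qquad(L-2L_k)_{kk}=c_k-r_k .
\end{align}
At the given point $Lv=qv$. Therefore $\sum_kB_k=q$ and
\begin{align}\label{eq:Vq}
Vq=\sum_k\big(2P_k^2+(c_k-r_k)B_k\big)-q^2+\mathcal C .
\end{align}

\paragraph{Step 4: Reversing one coordinate.}
The matrix $L-2L_k$ is $L^{\eps}$ for the sign vector whose only negative entry is the $k$-th. Let $\Pi=\mathrm{Id}-\one\one^\top/d$. By \eqref{eq:lambda}, the matrix
\[
A_k=\lambda\Pi-(L-2L_k)
\]
is positive semidefinite. Put $\tau=\lambda-q\geq0$. By \eqref{eq:dictionary},
\[
v^\top A_kv=\tau+2B_k,\qquad\iota_k^\top A_kv=\tau v_k-2P_k,\qquad a_k:=\iota_k^\top A_k\iota_k=\Big(1-\frac1d\Big)\lambda-(c_k-r_k).
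\]
The Cauchy--Schwarz inequality for $A_k$ reads $(\tau v_k-2P_k)^2\leq a_k(\tau+2B_k)$. It implies
\[
2P_k^2+(c_k-r_k)B_k\leq\Big(1-\frac1d\Big)\lambda B_k+\tau\Big(\frac{a_k}2+2v_kP_k\Big).
\]
Here $a_k\leq2\lambda$. Also $|P_k|\leq\|L_k\|_{\mathrm{op}}\leq\lambda$, because $2L_k$ is the difference of two of the matrices $L^\eps$. We sum over $k$ and use $\sum_k|v_k|\leq\sqrt d$. With \eqref{eq:curvterm} and \eqref{eq:Vq} this gives
\begin{align*}
Vq&\leq\Big(1-\frac1d\Big)\lambda q-q^2+(d+2\sqrt d)\tau\lambda+3d\kappa\\
&=-\frac{\lambda^2}d+\tau\Big(\frac\lambda d+q+(d+2\sqrt d)\lambda\Big)+3d\kappa .
\end{align*}
Since $q\leq\lambda$ and $1/d+1+d+2\sqrt d\leq4d$ for $d\geq2$, the lemma follows.
\end{proof}

\begin{remark}\label{re:polar}
The constant $1/d$ is optimal. Take spherical coordinates on Euclidean space, reparametrized to satisfy \eqref{eq:system}, with $z_1$ radial. Then $b_{1j}=1/|x|$ and $b_{j1}=0$ for $j\geq2$. For $v$ proportional to $(d-1,-1,\dots,-1)$ we get $q=d/|x|$. Where all polar angles equal $\pi/2$ the other $b_{ij}$ vanish, so there $\lambda=q$ and $V_\one q=-\lambda^2/d$.
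\end{remark}

\section{Proofs for the results on rigidity}\label{app:rigid}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $a=d\sqrt{3\kappa}$. By Lemma~\ref{le:hess} it suffices to prove
\begin{align}\label{eq:lambdabound}
\lambda(x)\leq a+d^{3/2}/R .
\end{align}
We may assume $\lambda(x)>a$. The continuous function $(\lambda-a)(R-\dist(x,\cdot))$ then attains a positive maximum over the closed ball at some point $p$. Put $\ell=R-\dist(x,p)>0$. Choose $(\eps,v)$ attaining $\lambda(p)$ and let $q=v^\top L^\eps v$. Then $q\leq\lambda$ everywhere, with equality at $p$.

Let $\gamma$ be the integral curve of $-V_\eps$ starting at $p$. It has speed $\sqrt d$, so for small $t\geq0$ maximality gives
\[
\big(q(\gamma(t))-a\big)\big(\ell-\sqrt d\,t\big)\leq(\lambda(p)-a)\ell,
\]
with equality at $t=0$. We differentiate at $t=0$ and apply Lemma~\ref{le:riccati}:
\[
\frac{\lambda(p)^2-a^2}{d}\,\ell\leq-(V_\eps q)(p)\,\ell\leq\sqrt d\,(\lambda(p)-a).
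\]
Hence $(\lambda(p)+a)\ell\leq d^{3/2}$. We conclude that $(\lambda(x)-a)R\leq(\lambda(p)-a)\ell\leq d^{3/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:compact}]
By \eqref{eq:lambdabound}, $\lambda\leq\Lambda$ on the closed ball of radius $R$ around $x$. Follow the integral curve of $e_i$ from $x$ for the time $1/\Lambda\leq R$. By Lemma~\ref{le:hess}, the derivative of $z_i$ along this curve at time $t$ is at least $|\nabla z_i(x)|e^{-\Lambda t}$. Since $0<z_i<1$, we get $(1-e^{-1})|\nabla z_i(x)|\leq\Lambda$, and so $|\nabla z_i(x)|\leq2\Lambda$. The lower bound follows from \eqref{eq:system} and the Hessian bound from Theorem~\ref{th:main}. These bounds are locally uniform in $x$, so the Arzel\`a--Ascoli theorem applies.
\end{proof}

\section{Proofs for the results on identifiability}\label{app:ident}

For a regular solution the functions $b_{ij}$ are $C^1$ on $\Mb$. Lemma~\ref{le:lame} holds up to the boundary by continuity, and therefore so do Lemmas~\ref{le:hess} and~\ref{le:riccati}.

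\subsection{Proof of Theorem~\ref{th:approx} and its corollaries}

\begin{proof}[Proof of Theorem~\ref{th:approx}]
Let $\Lambda=\max_{\Mb}\lambda$. The new difficulty is that the curve used in the proof of Theorem~\ref{th:main} could leave $\Mb$. We add a penalty that prevents this.

\paragraph{Step 1: A penalized maximum.}
Fix $\alpha>d\eta$ and put $\varphi_k=\alpha(2\zeta_k-1)$. Then $|\varphi_k|\leq\alpha$, with $\varphi_k=-\alpha$ on $\Sigma_k^0$ and $\varphi_k=\alpha$ on $\Sigma_k^1$. The distances in \eqref{eq:zeta} are $1$-Lipschitz and their sum is at least $w$, so $\varphi_k$ is $2\alpha/w$-Lipschitz. Let $(p,\eps,v)$ maximize
\[
\Psi(p,\eps,v)=v^\top L^\eps(p)v+\sum_k\eps_k\varphi_k(p)
\]
over $p\in\Mb$, sign vectors $\eps$ and unit vectors $v\perp\one$. Then $v$ is an eigenvector of $L^\eps(p)$. The penalty is at most $d\alpha$ in absolute value, so $q=v^\top L^\eps v$ satisfies
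\begin{align}\label{eq:gap}
\Lambda-2d\alpha\leq q(p)\leq\lambda(p)\leq\Lambda .
\end{align}

\paragraph{Step 2: The direction $-V_\eps$ points inward.}
On $\Sigma_k^0\cup\Sigma_k^1$ we have $|b_{kj}|\leq\eta$ by \eqref{eq:conn}. Since $v_k^2\leq1-1/d$, it follows there that
\[
|v^\top L_kv|\leq\eta\sum_j(v_k-v_j)^2=\eta(dv_k^2+1)\leq d\eta<\alpha .
\]
The coefficient of $\eps_k$ in $\Psi$ is $v^\top L_kv+\varphi_k$. Maximality therefore forces $\eps_k=-1$ if $p\in\Sigma_k^0$ and $\eps_k=1$ if $p\in\Sigma_k^1$. So $-V_\eps(p)$ points strictly inward across every facet that contains $p$.

\paragraph{Step 3: A bound for $\Lambda$.}
By Step 2 there is a curve in $\Mb$ that starts at $p$ with velocity $-V_\eps$. Along it $\Psi(\cdot,\eps,v)$ does not exceed its initial value. Hence $-(V_\eps q)(p)\leq2d^{3/2}\alpha/w$. Lemma~\ref{le:riccati} and \eqref{eq:gap} now give
\[
\lambda(p)^2\leq8d^3\alpha\,\lambda(p)+3d^2\kappa+2d^{5/2}\alpha/w .
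\]
Thus $\lambda(p)\leq8d^3\alpha+d\sqrt{3\kappa}+d^{5/4}\sqrt{2\alpha/w}$. We use \eqref{eq:gap} again and let $\alpha\downarrow d\eta$ to obtain
\begin{align}\label{eq:Lambda}
\Lambda\leq9d^4\eta+2d\sqrt\kappa+2d^2\sqrt{\eta/w}.
\end{align}

\paragraph{Step 4: Comparison with $\zeta$.}
Let $h=\min_{\Mb}H_i$. By Lemma~\ref{le:hess}, $h\leq H_i\leq he^{\Lambda D}$. Every curve has length at least $\int H_i|\mathrm dz_i|$, with equality along the $i$-th coordinate lines. Therefore
\[
hz_i\leq\dist(\cdot,\Sigma_i^0)\leq he^{\Lambda D}z_i,\qquad h(1-z_i)\leq\dist(\cdot,\Sigma_i^1)\leq he^{\Lambda D}(1-z_i).
\]
So $\log\frac{\zeta_i}{1-\zeta_i}$ and $\log\frac{z_i}{1-z_i}$ differ by at most $\Lambda D$ on $M$. The logistic function is $\frac14$-Lipschitz, and hence $|z_i-\zeta_i|\leq\Lambda D/4$. Together with \eqref{eq:Lambda} this proves \eqref{eq:approx}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:flat}]
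Let $B$ be the box and write $f^*g_0=\sigma^2\sum_i\mathrm ds_i^2$. Then $\rho\circ f=(|B|\sigma^d)^{-1}$, so $f^*g=|B|^{-2/d}\sum_i\mathrm ds_i^2$. Thus $(\Mb,g)$ is isometric to a Euclidean box, and Theorem~\ref{th:approx} applies with $\kappa=\eta=0$. In the second case the observed distribution is the image under $Q$ of the uniform distribution on $\prod_i[0,\mu_i]$, so the first case applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:robust}]
The proof of Theorem~\ref{th:approx} applies to any $C^2$ metric for which $z$ satisfies \eqref{eq:system}, and $g_z$ is such a metric by construction. Let $\delta=\|g_z-g_0\|_{C^2}$. If $\delta$ is below a threshold depending on $B$, then $\kappa$ and $\eta$ for $g_z$ are $O(\delta)$. Moreover, distances for $g_z$ and $g_0$ agree up to a factor $1+O(\delta)$, so $\zeta_i=x_i/\mu_i+O(\delta)$. The claim then follows from \eqref{eq:approx}. For $\delta$ above the threshold it follows from $|z_i-x_i/\mu_i|\leq1$.
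\end{proof}

\subsection{Proof of Proposition~\ref{pr:sharp}}

\begin{proof}
We first construct two solutions for a metric on a square, and then realize that metric conformally in the plane.

\paragraph{Step 1: Two orthogonal coordinate systems.}
For $0<t<1$ define $h(x,y)=(X,Y)$ by
\[
X=x+t\sin x\cos Y,\qquad y=Y+t\cos x\sin Y .
\]
The maps $(x,Y)\mapsto(x,y)$ and $(x,Y)\mapsto(X,Y)$ are analytic diffeomorphisms of $\R^2$ that preserve $[0,\pi]^2$ and each of its sides. Hence so is $h$. With $c=1+t\cos x\cos Y$ and $\sigma=t\sin x\sin Y$, differentiation gives
\[
c\,\mathrm dX=(c^2-\sigma^2)\,\mathrm dx-\sigma\,\mathrm dy,\qquad c\,\mathrm dY=\sigma\,\mathrm dx+\mathrm dy .
\]
So $\det Dh=1$. Since $c\pm\sigma=1+t\cos(x\mp Y)>0$, we can define
\[
W=\sqrt{c^2-\sigma^2},\qquad G=W\,\mathrm dx^2+W^{-1}\mathrm dy^2 .
\]
Then $c^2\langle\mathrm dX,\mathrm dY\rangle_G=W^{-1}W^2\sigma-W\sigma=0$. Thus both $(x,y)$ and $(X,Y)$ are orthogonal coordinates for $G$.

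\paragraph{Step 2: The curvature is quadratic in $t$.}
The function $W$ is even and $2\pi$-periodic in each of $x$ and $y$, and $W=1+t\cos x\cos y+O(t^2)$ in every $C^k$ norm. The Gauss curvature of $G$ is
\[
K=-\tfrac12\big(\partial_x^2(1/W)+\partial_y^2W\big).
\]
The terms linear in $t$ cancel, so $K=O(t^2)$ in every $C^k$ norm.

By the Gauss--Bonnet theorem, $\Delta_G\phi=-K$ has a unique solution of mean zero on the torus $\R^2/(2\pi\mathbb Z)^2$. By uniqueness it is even in each variable. By elliptic regularity it is analytic, and the Schauder estimates, which are uniform for small $t$, give $\|\phi\|_{C^2}=O(t^2)$. The metric $e^{-2\phi}G$ is flat and complete on $\R^2$. Hence there is an analytic isometry $\Phi$ from $(\R^2,e^{-2\phi}G)$ onto the Euclidean plane.

\paragraph{Step 3: The two models.}
On $[0,1]^d$ let
\[
f(s)=\big(\pi^{-1}\Phi(\pi s_1,\pi s_2),s_3,\dots,s_d\big),
\]
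and define $f'$ in the same way with $\Phi\circ h^{-1}$ in place of $\Phi$. By Step 1, both maps are analytic embeddings with orthogonal Jacobian columns, and they map the uniform distribution to the same measure. Its density at $f(s)$ is $e^{2\phi(\pi s_1,\pi s_2)}$. Thus $D=O(1)$, and $\kappa=O(t^2)$ by \eqref{eq:confcurv}.

The metric $f^*g$ extends to $\R^d$ by the same formula, and the reflection in each facet of the cube is an isometry of this extension. So the facets are totally geodesic and $\eta=0$. Finally, the first components of $f^{-1}$ and $f'^{-1}$ differ by $t/\pi$ where $(x,y)=(\pi/2,0)$. The two solutions agree at the vertices, so applying a non-trivial symmetry of the cube to one of them makes their distance at least $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:facet}}

\begin{proof}
Let $z$ and $z'$ be the solutions, and mark the quantities belonging to $z'$ with a prime. After applying the same symmetry to both, they agree on $\Sigma_1^0$. Each side facet is determined by its intersection with $\Sigma_1^0$, so $z$ and $z'$ label all facets in the same way. Put
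\[
\xi_i=e_i-e_i',\qquad\beta_{ij}=b_{ij}-b_{ij}',\qquad E=\sum_i|\xi_i|^2+\sum_{i,j}\beta_{ij}^2 .
\]

\paragraph{Step 1: Initial values.}
On $\Sigma_1^0$ we have $e_j=e_j'$ and $H_j=H_j'$ for $j\geq2$. The volume constraint gives $H_1=H_1'$ there, and $e_1=e_1'$ is the inward unit normal. For $j\geq2$, the quantities $b_{jk}=e_j\log H_k$ and $b_{1j}=\langle\nabla_{e_j}e_1,e_j\rangle$ involve only derivatives along the facet. Hence $E=0$ on $\Sigma_1^0$.

\paragraph{Step 2: An energy inequality.}
We subtract the equations \eqref{eq:conn}--\eqref{eq:A3} for the two solutions. We have $e_kb_{ij}-e_k'b_{ij}'=e_k\beta_{ij}+\xi_kb_{ij}'$, the functions $b,b'$ are $C^1$ on the compact set $\Mb$, and the curvature terms are multilinear in the frame. Therefore, for all $i$ and all $j,k\geq2$,
\[
\nabla_{e_1}\xi_i,\qquad e_1\beta_{jk},\qquad e_1\beta_{1j}+e_j\beta_{j1},\qquad e_1\beta_{j1}+e_j\beta_{1j}
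\]
are $O(\sqrt E)$. It follows that the $C^1$ vector field
\[
Z=Ee_1+2\sum_{j\geq2}\beta_{1j}\beta_{j1}e_j
\]
satisfies $|\Div Z|\leq CE$ for some constant $C$.

\paragraph{Step 3: The flux through the sides.}
On a facet $\Sigma_j^a$ with $j\geq2$, the normals $e_j$ and $e_j'$ agree. By \eqref{eq:conn}, $e_1$ and $e_1'$ are eigenvectors of its shape operator, with eigenvalues $b_{j1}$ and $b_{j1}'$. This operator is symmetric, so $\beta_{j1}\langle e_1,e_1'\rangle=0$. Thus $Z$ is tangent to the facet wherever $\langle e_1,e_1'\rangle\neq0$.

\paragraph{Step 4: Conclusion.}
Let $t_0$ be the largest number in $[0,1]$ such that $E=0$ on $\{z_1\leq t_0\}$, and suppose $t_0<1$. For $t$ slightly larger than $t_0$ we have $\langle e_1,e_1'\rangle>0$ on $\{z_1\leq t\}$. By the divergence theorem, $I(t)=\int_{\{z_1=t\}}E$ then satisfies $I(t)\leq C'\int_{t_0}^tI$. Gronwall's lemma gives $I(t)=0$ for these $t$, a contradiction. So the two frames agree on $\Mb$. Each $z_i'$ is then an increasing function of $z_i$ alone. Both are uniformly distributed, and hence $z_i'=z_i$.
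\end{proof}

\subsection{Proof of Theorem~\ref{th:gauss}}

\begin{proof}
Here $g=\psi^2g_0$ with $\psi=\sqrt\rho\propto e^{-|x|^2/4}$, and the Gauss curvature is $-\psi^{-2}\Delta\log\psi=\psi^{-2}$. In this proof $\Delta$, $\Div$, norms and dot products are Euclidean.

\paragraph{Step 1: The Riccati equation.}
For any $\eps$, the function $m=\eps_1b_{12}+\eps_2b_{21}$ is the $g$-divergence of $V_\eps$, by \eqref{eq:conn}. Equations \eqref{eq:A2} and \eqref{eq:A3} give $V_\eps m=-m^2-\psi^{-2}$. Let $T=\psi V_\eps/\sqrt2$, which is a Euclidean unit field. Then $m=\sqrt2\,y/\psi$ with $y=\Div T-\frac12x\cdot T$, and the equation becomes
\begin{align}\label{eq:gauss}
Ty=-y^2-\tfrac12(x\cdot T)\,y-\tfrac12 .
\end{align}
The four choices of $\eps$ give the fields $\pm T$ and $\pm N$, where $N$ is $T$ rotated by $\pi/2$.

\paragraph{Step 2: The integral curves through the origin are straight.}
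Replacing $T$ by $-T$ changes the sign of $y$, so we may assume $y(0)\geq0$. Let $\gamma:[0,\infty)\to\R^2$ be the integral curve of $-T$ from the origin. Put $r=|\gamma|$ and $\omega=y\circ\gamma-r/2$. These functions are locally Lipschitz, with $|r'|\leq1$ and $rr'=-\gamma\cdot T$ almost everywhere. By \eqref{eq:gauss},
\[
\omega'=\omega^2+r\Big(1-\frac{r'}2\Big)\omega+(1-r')\Big(\frac{r^2}4+\frac12\Big).
\]
The last term is non-negative and $\omega(0)\geq0$, so $\omega\geq0$. Therefore $\omega'\geq\omega^2+(1-r')/2$. If $\omega$ were positive at some time, it would blow up in finite time. Hence $\omega=0$ and $r'=1$, which means that $\gamma$ is a ray. In particular $y(0)=0$, so the argument also applies with $T$ reversed. In the same way it applies to $\pm N$.

Write $T=(\cos\theta,\sin\theta)$ with $\theta\in C^2(\R^2)$, and rotate the plane so that $\theta(0)=0$. We have shown that $\theta=0$ on both coordinate axes.

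\paragraph{Step 3: The frame is constant.}
Let $a=T\theta=-\Div N$ and $n=N\theta=\Div T$. Then $a=0$ on the first axis and $n=0$ on the second. Equation \eqref{eq:gauss} for $T$ and for $N$ reads
\[
Tn=-n^2+\tfrac12x\cdot(nT+aN),\qquad Na=a^2+\tfrac12x\cdot(nT+aN).
\]
Put $E=\theta^2+a^2+n^2$ and $Z=(\theta^2+n^2)T+(\theta^2+a^2)N$. On bounded sets we get $|\Div Z|\leq CE$.

Consider the triangles $\{x_1,x_2\geq0,\ x_1+x_2\leq t\}$. The normal component of $Z$ vanishes on their two legs. On the hypotenuse it is at least $E/2$ wherever $|\theta|\leq\pi/12$. Since $E(0)=0$, the continuation argument from Step 4 of the previous proof, with $I(t)$ the integral of $E$ over the hypotenuse, gives $E=0$ on the first quadrant. The other quadrants follow by reflecting the plane.

So the directions of $\nabla z_1$ and $\nabla z_2$ are constant. Thus there is $Q\in\mathrm O(2)$ such that each $z_i$ is a function of $(Qx)_i$ alone.
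\end{proof}

\end{document}
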